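# How Large Must $p$ Be in the $L^p$ Physics-Informed Loss? Count the Volatility Controls, Not the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed loss is useful if it bounds the error and can be estimated from a moderate number of points. For Hamilton–Jacobi–Bellman (HJB) equations on $\mathbb R^n$ with controlled diffusion, these requirements appear to conflict. The general stability estimate, due to Aleksandrov and Krylov, uses the $L^{n+1}$ norm of the residual. We prove that the state dimension can be replaced by the number of volatility controls. Suppose that the diffusion matrix is $a_0+\alpha_1a_1+\dots+\alpha_ma_m$, where the $a_i$ are fixed positive semidefinite matrices of any rank and the weights $\alpha_i\in[1,K]$ depend on state, time and action. For every $p\ge m+1$, the $L^p$ residual under an explicit Gaussian mixture bounds the error of the value at the initial state and the suboptimality of the induced policy, with constant $O(n^{m/p})$. No sampling distribution improves this power of $n$, and no smaller exponent works for all $K$. At fixed accuracy, order $n^m$ collocation points therefore suffice to certify a solution with bounded residual, and adaptive search cannot use fewer. The proof rests on a new Aleksandrov-type inequality in which neither the exponent nor the constant depends on $n$.

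## 1 Introduction

A Physics-Informed Neural Network (PINN) [21] is trained by making the residual of a partial differential equation small at sampled points. Wang, Li, He and Wang [23] asked whether a small $L^p$ residual forces a small error. For HJB equations with power-law Hamiltonians on $\mathbb R^n$, they found that $p$ must grow linearly in $n$. They also observed that Monte Carlo estimates of the loss deteriorate for large $p$, and proposed to approximate the $L^\infty$ loss by adversarial search. Such a search need not find the maximum of the residual, so it does not certify the result.

The problem is harder when the control acts on the diffusion. The equation is then fully nonlinear. Different policies can generate mutually singular laws on path space, so Girsanov's theorem no longer compares them with a sampling distribution. The general substitute is Krylov's estimate [12], whose exponent is $n+1$. This leads to the following question:

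> *Can a loss computed from polynomially many points certify the solution of a high-dimensional, fully nonlinear HJB equation?*

We show that it can when the volatility is controlled through a bounded number $m$ of scalar weights. Each weight may act on all $n$ coordinates, and the nonlinearity need not be small. Our contributions are the following.

- We prove an Aleksandrov-type inequality of degree $m+1$, with constant one, for arbitrary constant-coefficient diffusion operators in any dimension (Theorem 4.1).
- We deduce Krylov's estimate with $m+1$ in place of $n+1$. It compares every adapted control with a random *constant* control (Theorem 4.2), and it gives error bounds for both the value and the policy (Theorem 4.3).
- We prove that the exponent and the dependence on $n$ are optimal. At fixed accuracy, the number of points needed for certification is of order $n^m$ (Theorem 4.4 and Corollary 5.1).

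## 2 Related Works

Several recent papers turn HJB residuals into error bounds. Liu [16] assumes pointwise residual bounds. Nakano [19] recovers pointwise bounds from an empirical loss under smoothness constraints on the approximator. Bokanowski, Esteve-Yagüe and Tsai [3] treat monotone discretizations, with dimension-robust $\ell^2$ estimates for classes that include semilinear equations. In reinforcement learning, $L^p$ error bounds rest on a concentrability *assumption*, which says that one distribution covers the states reached by every policy [18]. Theorem 4.2 proves a property of this kind.

For nondivergence equations, Fabes and Stroock [9] showed that uniform ellipticity lowers the Aleksandrov exponent slightly. The optimal elliptic exponents were recently found by Chen, Trudinger and Wang [6] and, under Pucci's normalization, by Hung and Wu [11]. See [7] for parabolic equations in one space dimension. These are maximum estimates in Lebesgue spaces, and their exponents grow linearly in $n$.

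Estimates in $L^2$ for arbitrary $n$ are known in three settings, each based on a quadratic identity:

- under the Cordes condition [22], which is a smallness condition in high dimension;
- for the Bellman equation of two elliptic operators [4];
- for a single scalar diffusion coefficient, through the duality lemma of reaction–diffusion theory [20, 5].

The last two are the closest predecessors of our Lebesgue estimate. To our knowledge, neither its extension to general $m$ nor the pointwise estimate with a polynomial constant was known.

Our proof borrows several tools. We use Gårding's hyperbolic polynomials [10], applied to mixed derivatives of the determinant like those in [17]. Hessian cones were used for maximum principles in [15], and together with obstacle problems in [6]. The combination of an envelope with a concave energy comes from pluripotential theory [2]. One lower bound uses the staircase laminate method [1].

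## 3 Preliminary

**Stochastic optimal control.** Consider
$$dX_t=\mathbf b(X_t,t,\pi_t)\,dt+\sqrt{2\mathbf a(X_t,t,\pi_t)}\,dW_t,\qquad X_0=x_0\in\mathbb R^n,$$
with cost
$$\mathcal J(\pi)=\mathbb E\Big[\int_0^T\ell(X_t,t,\pi_t)\,dt+g(X_T)\Big].$$
Actions lie in a compact metric space. All data are continuous, and $\ell,g$ have polynomial growth. Controls are progressively measurable and are taken in the weak formulation. The value is $u^*(x_0,0)=\inf_\pi\mathcal J(\pi)$.

A *candidate* is a function $v\in C^{2,1}(\mathbb R^n\times[0,T])$ whose derivatives have polynomial growth. Its HJB residual is
$$\mathcal Lv=\partial_tv+\min_\pi\big\{\operatorname{tr}(\mathbf aD^2v)+\mathbf b\cdot Dv+\ell\big\}.$$
A Borel choice of minimizer is called a *greedy policy* $\pi_v$.

**Volatility controls.** Fix $m\ge1$, $K\ge2$, $B\ge0$, vectors $b_0,\dots,b_m$, and positive semidefinite matrices with
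$$a_0+a_1+\dots+a_m=I.$$
A linear change of variables gives this normalization whenever the sum is invertible. The matrices need not commute. For $c\in\mathbb R^m$ put
$$a(c)=a_0+\sum_{i=1}^mc_ia_i,\qquad b(c)=b_0+\sum_{i=1}^mc_ib_i,$$
and set
$$L_i=\operatorname{tr}(a_iD^2),\qquad N=n+T\Big(\sum_{i=0}^m|b_i|\Big)^2 .$$

**Assumption 3.1.** There is a Borel function $\alpha(x,t,\pi)\in[1,K]^m$ such that $\mathbf a=a(\alpha)$ and $|\mathbf b-b(\alpha)|\le B$.

The basic case is $b_i=0$, for which $N=n$. The vectors $b_i$ allow large drifts tied to the volatility. For example, logarithmic prices in an uncertain volatility model have $b_i=-\operatorname{diag}(a_i)$, and then $N=O(n)$.

The assumption covers every uniformly elliptic family of bounded linear dimension.

**Proposition 3.2.** Suppose that $\mathbf b$ is bounded, that $I\le\mathbf a\le\Lambda I$, and that the values of $\mathbf a$ span a space of dimension $k$. After rescaling $x$, Assumption 3.1 holds with $b_i=0$, $m\le(4\Lambda+3)^k$ and $K=1+2m\Lambda$. If $\mathbf a$ takes finitely many values, $m$ can be taken to be their number.

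**Definition 3.3.** A *controlled path from $x_0$* is an Itô process
$$X_t=x_0+\int_0^t\big(b(\alpha_s)+\beta_s\big)ds+\int_0^t\sqrt{2a(\alpha_s)}\,dW_s,$$
on any filtered probability space, where $\alpha_s\in[1,K]^m$ and $\beta_s$ are progressively measurable and $|\beta_s|\le B$.

**Definition 3.4.** The *sampling measure* $\mu$ is the law of $(x,t)$ generated as follows. Draw $t\in[0,T]$ and $c\in[1,K]^m$ uniformly and independently, and then draw
$$x\sim\mathcal N\big(x_0+t\,b(c),\ 2(1+1/N)\,t\,a(c)\big).$$

Thus $\mu$ is the state distribution under a random constant control, with slightly inflated covariance.

## 4 Stability of the Physics-Informed Loss under Controlled Diffusion

We begin with the analytic inequality behind our results. Write $y_+=\max(y,0)$, and let $\mathbb T^n$ be a cubic torus of any side length, with Lebesgue measure.

**Theorem 4.1.** Let $a_0,\dots,a_m$ be any positive semidefinite matrices and let $\theta>0$. Every $u\in C^{2,1}(\mathbb T^n\times[0,T])$ with $u(\cdot,T)=0$ satisfies
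$$\theta^m\int_{\mathbb T^n}u(x,0)\,dx\le\int_0^T\!\!\int_{\mathbb T^n}(-\partial_tu-L_0u)_+\prod_{i=1}^m(\theta-L_iu)_+\,dx\,dt.\tag{1}$$

The classical Aleksandrov–Krylov argument leads to $|\partial_tu\det D^2u|$, which has degree $n+1$. The integrand in (1) has degree $m+1$. The proof is in Appendix B.

**Theorem 4.2.** Let $m+1\le p<\infty$. There is a constant $C$, depending only on $m,p,K$ and $B^2T$, with the following properties.

(i) For every controlled path from $x_0$ and every Borel $f\ge0$,
$$\mathbb E\int_0^Tf(X_t,t)\,dt\le C\,T\,N^{m/p}\,\|f\|_{L^p(\mu)}.\tag{2}$$

(ii) Suppose all $b_i=0$. For every continuous $f\ge0$ there is a Borel function $w$ with
$$\|w\|_{L^p(\mathbb R^n)}\le C\,T^{1-1/p}\|f\|_{L^p(\mathbb R^n\times[0,T])}$$
such that $\mathbb E\int_0^Tf(X_t,t)\,dt\le w(x_0)$ for every $x_0$ and every controlled path from $x_0$.

The proof is in Appendix C. Our main stability result follows from it.

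**Theorem 4.3.** Let Assumption 3.1 hold and let $m+1\le p<\infty$. For a candidate $v$, put
$$\Delta(v)=C\,T\,N^{m/p}\|\mathcal Lv\|_{L^p(\mu)}+\sup_x|v(x,T)-g(x)|,$$
with $C$ as in Theorem 4.2. Then
$$|v(x_0,0)-u^*(x_0,0)|\le\Delta(v),\qquad \mathcal J(\pi_v)-u^*(x_0,0)\le2\Delta(v).$$
If all $b_i=0$ and $v(\cdot,T)=g$, then $|v-u^*|(\cdot,0)$ is also bounded by a function whose $L^p(\mathbb R^n)$ norm is at most $CT^{1-1/p}\|\mathcal Lv\|_{L^p(\mathbb R^n\times[0,T])}$.

The proof is in Appendix D.

We next show that the exponent and the power of $n$ cannot be improved. Let $n\ge m$. Let $a_1,\dots,a_m$ be the projections onto disjoint blocks of $\lfloor n/m\rfloor$ coordinates, and let $a_0$ project onto the remaining coordinates. Take $T=1$ and $x_0=0$, and consider
$$\partial_tu+\min_{c\in[1,K]^m}\operatorname{tr}\big(a(c)D^2u\big)+\ell(x,t)=0,\qquad u(\cdot,1)=0.\tag{3}$$
The candidate $v=0$ has residual $\ell$.

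**Theorem 4.4.** There is an absolute constant $c_0>0$ such that the following hold for (3) and $v=0$. Let $\nu$ be any probability measure on $\mathbb R^n\times[0,1]$.

(i) There is a smooth $\ell$ with $|\ell|\le1$ such that $|v-u^*|(0,0)\ge1/4$ and
$$\|\mathcal Lv\|_{L^p(\nu)}\le(c_0n/m)^{-m/p}\qquad\text{for all }p\ge1.$$

(ii) Consider a randomized test that evaluates a smooth $\ell$ with $|\ell|\le1$, and any of its derivatives, at $S$ adaptively chosen points. Suppose it accepts with probability at least $2/3$ when $v$ is exact, and rejects with probability at least $2/3$ when $|v-u^*|(0,0)\ge1/4$. Then $S\ge\frac13(c_0n/m)^m$.

(iii) Let $1\le p<m+1$, and let $K$ be large enough in terms of $m$ and $p$. For every $\varepsilon>0$ there is a bounded continuous $\ell$ with $\|\mathcal Lv\|_{L^p(\nu)}<\varepsilon$ and $|v-u^*|(0,0)\ge1/2$.

The proof is in Appendix E.

**Discussion.** In dimension $n\ge m$, the $L^p$ loss is stable for all problems with $m$ volatility controls if and only if $p\ge m+1$. In particular, the $L^2$ loss is always suitable with one volatility control, and can fail with two. When $m$ is a small fixed fraction of $n$, Theorem 4.4(ii) shows that exponentially many points are needed, even with adversarial search.

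The instability found in [23] concerns unbounded drift controls, which Assumption 3.1 excludes. When the optimal drift is known to be bounded, the action set can be truncated without changing the value.

The terminal error is measured in the supremum norm because the law of $X_T$ can be singular [8]. For smooth $g$, the usual ansatz $v=g+(T-t)\,v_{\rm net}$ removes this term.

## 5 Certifying HJB Solutions with Random Collocation Points

Theorem 4.3 gives the following procedure.

> **Algorithm 1.** *Input:* a class $\mathcal V$ of candidates with $v(\cdot,T)=g$, and a sample size $S$.
>
> 1. Draw $(x_j,t_j)$, $1\le j\le S$, independently from $\mu$.
> 2. Use any optimizer to find $v\in\mathcal V$ with small loss $\widehat{\mathcal R}(v)=\frac1S\sum_j|\mathcal Lv(x_j,t_j)|^{m+1}$.
> 3. Return $v$, its greedy policy, and the bound (4).

**Corollary 5.1.** Let $\mathcal V$ be finite, for example a class of networks with finite-precision weights, and suppose $|\mathcal Lv|\le\Theta$ for all $v\in\mathcal V$. Take $p=m+1$. With probability at least $1-\delta$, every $v\in\mathcal V$ satisfies
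$$\Delta(v)\le CT\left[N^m\Big(2\widehat{\mathcal R}(v)+\frac{8\Theta^{m+1}\ln(|\mathcal V|/\delta)}{S}\Big)\right]^{1/(m+1)}.\tag{4}$$

*Proof.* Let $\mathcal R(v)=\int|\mathcal Lv|^{m+1}d\mu$. By the multiplicative Chernoff bound, the event $\widehat{\mathcal R}(v)<\mathcal R(v)/2$ has probability at most $\exp(-S\mathcal R(v)/(8\Theta^{m+1}))$. Take a union bound over those $v$ with $\mathcal R(v)>8\Theta^{m+1}\ln(|\mathcal V|/\delta)/S$. For the others, (4) holds automatically. ∎

The sampling term in (4) is therefore at most $\varepsilon$ once $S$ is of order
$$N^m(T\Theta/\varepsilon)^{m+1}\ln(|\mathcal V|/\delta).$$
To validate one trained network on fresh points, take $|\mathcal V|=1$. By Theorem 4.4(ii), the power of the dimension is optimal.

## 6 Conclusions

The exponent needed in the physics-informed loss is governed by the number of volatility controls. With $m$ controls, the $L^{m+1}$ loss under random constant controls certifies both the value and the policy, and its sample size has optimal dependence on the state dimension.

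These results concern certification. They do not show that a small network with small loss exists, or that an optimizer will find one. The matrices $a_i$ are constant, and the constant $C$ grows exponentially in $B^2T$. For a general $k$-dimensional family of diffusion matrices, Proposition 3.2 gives an exponent independent of $n$, but we do not know the best one.

## A Notation and Auxiliary Results

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $\iint$ for integration in space and time.

**Lemma A.1** (Gårding [10]). Let $Q$ be a real homogeneous polynomial of degree $k\ge1$ that is *hyperbolic* with respect to $e$. This means that $Q(e)>0$ and that $s\mapsto Q(A+se)$ has only real zeros for every $A$. Let $\Gamma$ be the set of $A$ for which all these zeros are negative. Then:

- $\Gamma$ is an open convex cone, $Q>0$ in $\Gamma$, and $Q=0$ on $\partial\Gamma$.
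- $Q^{1/k}$ is concave on $\overline\Gamma$.
- If $k\ge2$ and $e'\in\Gamma$, then $\partial_{e'}Q$ is hyperbolic with respect to $e$, and its cone contains $\Gamma$.

**Lemma A.2** (Evans–Krylov theory [13, Chapter 6]). Let $G\ge0$ be smooth with all derivatives bounded. The problem
$$\partial_tz+\max_{c\in[1/2,K]^m}\operatorname{tr}\big(a(c)D^2z\big)=-G\ \text{ in }\mathbb R^n\times[0,T],\qquad z(\cdot,T)=0,\tag{5}$$
has a unique bounded classical solution. The derivatives $\partial_tz,Dz,D^2z$ are bounded and Hölder continuous. By comparison, $z\ge0$ and $z$ increases with $G$.

We use Lemma A.2 and the linear $W^{2,1}_r$ theory [14] only qualitatively, so their constants do not enter our bounds. We also use the fact that a uniformly nondegenerate stochastic differential equation with bounded Borel coefficients has a weak solution [12, Theorem 2.6.1]. Every Borel feedback is therefore admissible.

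## B Proof of Theorem 4.1

Both sides of (1) are continuous in the matrices, so we may assume that $a_1,\dots,a_m$ are positive definite. Replacing $u$ by $u/\theta$, we may assume $\theta=1$.

We first construct a polynomial of degree at most $m$ that replaces the determinant.

**Lemma B.1.** There are a polynomial $M$ on $\mathbb S^n$ and a closed convex set $\mathcal C\subset\mathbb S^n$ with the following properties. Write $M^{jk}=\partial M/\partial H_{jk}$.

(a) $0\in\mathcal C$ and $M(0)=1$. The set $\mathcal C$ is stable under adding positive semidefinite matrices.

(b) For $H\in\mathcal C$, we have $M(H)\ge0$ and $(M^{jk}(H))\ge0$. If also $M(H)>0$, then $H$ is interior to $\mathcal C$.

(c) For $H\in\mathcal C$, each $1+\operatorname{tr}(a_iH)$ with $1\le i\le m$ is nonnegative, and
$$M(H)\le\prod_{i=1}^m\big(1+\operatorname{tr}(a_iH)\big).$$

(d) $\sum_j\partial_j\big[M^{jk}(D^2\psi)\big]=0$ for every smooth $\psi$.

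*Proof.* Split $\{1,\dots,mn\}$ into $m$ blocks of size $n$, with coordinate projections $\Pi_1,\dots,\Pi_m$. For $A\in\mathbb S^{mn}$ define
$$P(A)=\sum_{F}\det A_{F,F},$$
where $F$ ranges over the sets that contain exactly one index from each block.

The polynomial $P$ is the coefficient of $\prod_is_i^{n-1}$ in $\det(A+\sum_is_i\Pi_i)$. Hence
$$P=\lim_{\varepsilon\downarrow0}\ \Big(\prod_{i=1}^m\frac{\partial_{\Pi_i+\varepsilon I}^{\,n-1}}{(n-1)!}\Big)\det .$$
By Lemma A.1, each polynomial on the right is hyperbolic with respect to $I$, and its cone contains the positive definite matrices. Since $P(I)=n^m>0$, continuity of zeros shows that $P$ is hyperbolic and that its closed cone $\overline\Gamma$ contains the positive semidefinite matrices. Concavity and homogeneity of $P^{1/m}$ give
$$P(A+A')\ge P(A)\qquad(A\in\overline\Gamma,\ A'\ge0).\tag{6}$$

Conjugation by any matrix $\sum_i\pm\Pi_i$ preserves $P$ and $I$, and therefore preserves $\overline\Gamma$. The average of these conjugates of $A$ is the block-diagonal part $A^\circ$. For $A\in\overline\Gamma$, convexity of $\overline\Gamma$ and concavity of $P^{1/m}$ give $A^\circ\in\overline\Gamma$ and
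$$P(A)\le P(A^\circ)=\prod_i\operatorname{tr}(\Pi_iA).\tag{7}$$
Each factor is nonnegative, because $P(A^\circ+sI)=\prod_i(\operatorname{tr}(\Pi_iA)+ns)$ has no positive zero.

Now let $\sigma=(a_1^{1/2}\,|\cdots|\,a_m^{1/2})\in\mathbb R^{n\times mn}$, and set
$$A(H)=\tfrac1nI+\sigma^{\mathsf T}H\sigma,\qquad M(H)=P(A(H)),\qquad\mathcal C=\{H:A(H)\in\overline\Gamma\}.$$
Property (a) is immediate, and (b) follows from (6) and Lemma A.1. Property (c) follows from (7), since $\operatorname{tr}(\Pi_iA(H))=1+\operatorname{tr}(a_iH)$.

The formula for $M$ makes sense for all square $H$ and is invariant under transposition. By the Cauchy–Binet formula, it is a constant plus a linear combination of minors of $H$. Property (d) is then Piola's identity for the minors of the Jacobian of $D\psi$. ∎

Call $\psi\in C^{1,1}(\mathbb T^n)$ *admissible* if $D^2\psi\in\mathcal C$ almost everywhere. Define the translation-invariant energy
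$$\mathcal E(\psi)=\int_0^1\!\!\int_{\mathbb T^n}\psi\,M(sD^2\psi)\,dx\,ds.$$

**Lemma B.2.** For admissible $\psi$ and $\psi'$,
$$\mathcal E(\psi')-\mathcal E(\psi)\le\int(\psi'-\psi)\,M(D^2\psi)\,dx.$$

*Proof.* Mollification preserves admissibility, and the mollified Hessians converge boundedly almost everywhere. We may therefore assume that both functions are smooth.

By (d), the operator $M^{jk}(sD^2\psi)\partial_{jk}$ is symmetric. The derivative of $\mathcal E$ in a direction $\eta$ is thus
$$\int_0^1\!\!\int\eta\,\big[M(sD^2\psi)+sM^{jk}(sD^2\psi)\psi_{jk}\big]dx\,ds=\int\eta\,M(D^2\psi)\,dx.$$
The second derivative is $-\int M^{jk}(D^2\psi)\eta_j\eta_k$, which is nonpositive at admissible $\psi$ by (b). Hence $\mathcal E$ is concave along the segment from $\psi$ to $\psi'$. ∎

**Lemma B.3.** For $\phi\in C^2(\mathbb T^n)$, let $\widehat\phi$ be the supremum of the family $\mathcal F$ of smooth admissible functions below $\phi$. Then $\widehat\phi$ is admissible, and almost everywhere
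$$0\le M(D^2\widehat\phi)\le\mathbf 1_{\{\widehat\phi=\phi\}}\prod_{i=1}^m(1+L_i\phi)_+.\tag{8}$$

*Proof.* *Step 1: regularity.* The family $\mathcal F$ contains the constant $\min\phi$. If $\psi\in\mathcal F$ and $y\in\mathbb R^n$, then $\mathcal F$ also contains
$$\psi(\cdot+y)-C_\phi|y|\qquad\text{and}\qquad\tfrac12\big(\psi(\cdot+y)+\psi(\cdot-y)\big)-C_\phi|y|^2,$$
where $C_\phi$ depends only on $\phi$. The first of these facts shows that $\widehat\phi$ is Lipschitz.

Let $\max_\varepsilon(s,t)=\frac12(s+t+\chi(s-t))$, where $\chi$ is smooth, convex, and equal to $|\cdot|$ outside $[-\varepsilon,\varepsilon]$. The Hessian of $\max_\varepsilon(\psi,\psi')$ is a convex combination of the two Hessians plus a positive semidefinite matrix. Thus $\max_\varepsilon(\psi,\psi')-\varepsilon\in\mathcal F$ whenever $\psi,\psi'\in\mathcal F$. By compactness, $\widehat\phi$ is a uniform limit of members of $\mathcal F$.

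The second fact now shows that $\widehat\phi$ is semiconcave. Its mollifications have Hessians in $\mathcal C$ that are uniformly bounded above. They are also bounded below, since $\operatorname{tr}(a_1H)\ge-1$ on $\mathcal C$ and $a_1>0$. So $\widehat\phi$ belongs to $C^{1,1}$ and is admissible.

*Step 2: the non-contact set.* Suppose $\widehat\phi$ has a second-order Taylor polynomial $Q$ at a point $y$ where $\widehat\phi(y)<\phi(y)$ and $D^2Q$ is interior to $\mathcal C$. For small $\eta>0$, the polynomial
$$Q'=Q+\eta\big(\rho^2/2-|x-y|^2\big)$$
has Hessian in $\mathcal C$. For small $\rho$, it lies below $\phi$ on $\overline{B_\rho(y)}$, lies strictly below $\widehat\phi$ on $\partial B_\rho(y)$, and exceeds $\widehat\phi$ at $y$.

Choose $\psi\in\mathcal F$ uniformly close to $\widehat\phi$. Take $\max_\varepsilon(\psi,Q')-\varepsilon$ inside the ball and $\psi-\varepsilon$ outside. For small $\varepsilon$, this is a member of $\mathcal F$ that exceeds $\widehat\phi(y)$, which is impossible. By (b), $M(D^2\widehat\phi)=0$ almost everywhere on $\{\widehat\phi<\phi\}$.

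On the contact set, $D^2\widehat\phi=D^2\phi$ almost everywhere, and (c) gives (8). ∎

*Proof of Theorem 4.1.* Let $\delta=T/l$ and $\phi_k=-u(\cdot,k\delta)$ for $0\le k\le l$. Apply Lemma B.2 to $\psi=\widehat\phi_k$ and $\psi'=\widehat\phi_{k+1}(\cdot+\zeta)$, and average over $\zeta\sim\mathcal N(0,2\delta a_0)$. Using $\widehat\phi_{k+1}\le\phi_{k+1}$ and (8), we obtain
$$\mathcal E(\widehat\phi_{k+1})-\mathcal E(\widehat\phi_k)\le\int\big(e^{\delta L_0}\phi_{k+1}-\phi_k\big)_+\prod_{i=1}^m(1+L_i\phi_k)_+\,dx.$$
We have $\widehat\phi_l=0$. Lemma B.2 with $\psi=0$ gives
$$\mathcal E(\widehat\phi_0)\le\int\widehat\phi_0\le-\int u(x,0)\,dx.$$
The left sides therefore sum to at least $\int u(x,0)\,dx$. Finally,
$$e^{\delta L_0}\phi_{k+1}-\phi_k=\delta\,(-\partial_tu-L_0u)(\cdot,k\delta)+o(\delta)$$
uniformly. As $l\to\infty$, the sum of the right sides converges to the right side of (1). ∎

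## C Proof of Theorem 4.2

### C.1 An estimate below the exponent $m+1$

We need an exponent slightly below $m+1$, which leaves room for weights and drifts. The next lemma is a self-improvement in the spirit of [9]. Its proof uses no covering argument, and this keeps the constants independent of $n$.

**Lemma C.1.** There are $q\in(1,m+1)$ and $C$, depending only on $m$ and $K$, such that for compactly supported $G$ the solution of (5) satisfies
$$\|z(\cdot,0)\|_{L^q(\mathbb R^n)}\le CT^{1-1/q}\|G\|_{L^q(\mathbb R^n\times[0,T])}.$$

*Proof.* *Step 1: reduction to a linear problem.* Periodize $G$ on a large cube containing its support. This increases $z$. It therefore suffices to prove the estimate on $\mathbb T^n$, uniformly in the side length.

For a smooth function $\alpha(x,t)\in[1/2,K]^m$, let $\mathcal A=\partial_t+\operatorname{tr}(a(\alpha)D^2)$. Let $Rf$ be the value at $t=0$ of the solution of $\mathcal Ay=-f$ with $y(\cdot,T)=0$. The operator $R$ is positive and bounded from $L^q(\mathbb T^n\times[0,T])$ to $L^q(\mathbb T^n)$.

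Since $D^2z$ is continuous, a smooth $\alpha$ attains the maximum in (5) up to any prescribed error $\varepsilon$. Then $z(\cdot,0)\le RG+\varepsilon T$. So it suffices to bound $\|R\|$ independently of $\alpha$.

*Step 2: an obstacle problem.* Let $f\ge0$ be bounded, let $\theta>0$, and put $c_1=mK+1$. There are functions $u$ and $\chi$, with $u\in W^{2,1}_r$ for every finite $r$, such that
$$\mathcal Au+f=c_1\theta\chi,\qquad0\le u\le(T-t)\sup f,\qquad\mathbf 1_{\{u>0\}}\le\chi\le1.$$
To obtain them, solve the equation with $\chi=\min(u_+/\varepsilon,1)$ and let $\varepsilon\downarrow0$ along a subsequence, using the $W^{2,1}_r$ bounds. The derivatives of $u$ vanish almost everywhere on $\{u=0\}$. Hence $\chi=0$ almost everywhere outside $\{u>0\}\cup\{f>0\}$.

By density, (1) applies to $u+\theta(T-t)$. Its factors are
$$Y_0=\theta-\partial_tu-L_0u,\qquad Y_i=\theta-L_iu\quad(1\le i\le m).$$
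On $\{u=0\}$ their product is $\theta^{m+1}$. On $\{u>0\}$ we have $Y_0+\sum_i\alpha_iY_i\le f$, so the arithmetic–geometric mean inequality gives
$$\prod_{i=0}^m(Y_i)_+\le2^m\Big(\frac f{m+1}\Big)^{m+1}\le f^{m+1}.$$
Subtracting $\theta^{m+1}|\{u=0\}|$ from both sides of (1) yields
$$\theta^m\int u(x,0)\,dx+\theta^{m+1}|\{u>0\}|\le\iint f^{m+1}.\tag{9}$$

*Step 3: averaging over levels.* Fix an integer $\kappa\ge2$ and put $q=m+1-1/\kappa\ge3/2$. For $0\le f\in L^q$ and $l\in\mathbb Z$, let
$$f_l=f\,\mathbf 1_{\{2^l<f\le2^{l+\kappa}\}},\qquad I_l=\iint f_l^{m+1}.$$
Then $\sum_lf_l=\kappa f$, and
$$\sum_l2^{l(q-m-1)}I_l\le2\kappa\|f\|_q^q.\tag{10}$$
Apply Step 2 to $f_l$ with $\theta=2^l$. By (9) and Chebyshev's inequality,
$$\int u_l(x,0)\,dx\le2^{-lm}I_l,\qquad\iint\chi_l\le2\cdot2^{-l(m+1)}I_l.$$
Summing the identities $Rf_l=u_l(\cdot,0)+c_12^lR\chi_l$ gives
$$Rf=U+Rf',\qquad U=\frac1\kappa\sum_lu_l(\cdot,0),\qquad f'=\frac{c_1}\kappa\sum_l2^l\chi_l.$$

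For numbers $0\le y_l\le2^lD$, we have
$$\Big(\sum_ly_l\Big)^q\le q\sum_ly_l\Big(\sum_{k\le l}y_k\Big)^{q-1}\le q(2D)^{q-1}\sum_l2^{l(q-1)}y_l.$$
Use this with $D=2^\kappa T$ for $U$ and with $D=1$ for $f'$. By (10),
$$\|U\|_q^q\le C(m,\kappa)\,T^{q-1}\|f\|_q^q,\qquad\|f'\|_q^q\le2q(2c_1)^q\kappa^{1-q}\|f\|_q^q.$$
Choose $\kappa=\kappa(m,K)$ so large that $\|f'\|_q\le\frac12\|f\|_q$. Then
$$\|R\|\le CT^{1-1/q}+\tfrac12\|R\|.$$
Since $\|R\|$ is finite, the lemma follows. ∎

### C.2 The Gaussian estimate

In this subsection $x_0=0$ and $\beta=0$. We prove (2) for every $p>q$. Constants $C$ depend only on $m,p,K$.

Let $\tau_t=\int_0^t\alpha_s\,ds\in\mathbb R^m$. We view its entries as clocks that record how much of each noise has been used. For $r\in[0,\infty)^m$, put
$$P_r\Phi(x)=\mathbb E\,\Phi(x+\zeta),\qquad\zeta\sim\mathcal N\Big(\sum_{i\ge1}r_ib_i,\ 2\sum_{i\ge1}r_ia_i\Big).$$
For fixed $t_0>0$ and $s\in[t_0,\infty)^m$, let $\gamma_s$ be the density of $\mathcal N(y_s,2\Sigma_s)$, where
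$$y_s=t_0b_0+\sum_{i\ge1}s_ib_i,\qquad\Sigma_s=t_0a_0+\sum_{i\ge1}s_ia_i\ge t_0I.$$

The next lemma says that advancing the clocks to a deterministic value removes the effect of adaptivity.

**Lemma C.2.** For Borel $\Phi\ge0$,
$$\mathbb E\big[\mathbf 1_{\{\tau_{t_0}\le s\}}\,P_{s-\tau_{t_0}}\Phi(X_{t_0})\big]\le\int\Phi\,\gamma_s\,dx,$$
where $\tau_{t_0}\le s$ is meant coordinatewise.

*Proof.* This is an inequality between finite measures, so it suffices to treat $\Phi\in C_c^\infty$. By Itô's formula,
$$e^{(t_0-t)(L_0+b_0\cdot D)}P_{s-\tau_t}\Phi(X_t)$$
is a bounded nonnegative martingale when stopped at $t_0$ or at the first time some $\tau^i$ reaches $s_i$. Its initial value is $\int\Phi\gamma_s$. The clocks are strictly increasing, so the stopping time equals $t_0$ on $\{\tau_{t_0}\le s\}$. ∎

Fix a small $\varepsilon=\varepsilon(m,p,K)>0$. Partition $(0,T]$ into intervals $(t_1,t_2]$ of length $h=\varepsilon t_2/N$. Fix one interval and put $t_0=t_1-2h$, so that $t_0\ge t_2/2$.

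Set $\lambda=q/p<1$. We first consider $f=\varphi^\lambda$, where $0\le\varphi\in C_c^\infty(\mathbb R^n\times(t_1,t_2))$. For $s\in\mathcal Q=[t_0,Kt_0+h]^m$, write
$$\gamma_s=Z^{-1}e^{-V},\qquad V(x)=\tfrac14(x-y_s)^{\mathsf T}\Sigma_s^{-1}(x-y_s),\qquad\widetilde\gamma_s=Z^{-1}e^{-(1-\frac1{8N})V}.$$

*Step 1: a weighted supersolution.* On $[t_0,t_2]$ define
$$\Psi=\frac1p\Big(1-\frac{t-t_0}{24Nh}\Big)V+\frac{2(t_2-t)}h,\qquad G=\frac1h\big(hfe^{-\Psi}\big)^{1/\lambda}.$$
Let $z$ solve (5) on $[t_0,t_2]$ with this $G$. For $\eta\ge0$, put $U_\eta=e^\Psi(z+\eta)^\lambda$.

For $c\in[1/2,K]^m$, let $\mathcal A_c=\partial_t+\operatorname{tr}(a(c)D^2)+b(c)\cdot D$. We claim that, for $\eta>0$,
$$\mathcal A_cU_\eta\le-f.\tag{11}$$
Write $a=a(c)$, $b=b(c)$, $\xi=Dz/(z+\eta)$ and $|\xi|_a^2=\xi^{\mathsf T}a\xi$. Differentiation and (5) give
$$\frac{\mathcal A_cU_\eta}{U_\eta}\le\partial_t\Psi+\operatorname{tr}(aD^2\Psi)-\frac{\lambda G}{z+\eta}-\lambda|\xi|_a^2+|D\Psi+\lambda\xi|_a^2+b\cdot(D\Psi+\lambda\xi).$$
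Since $\lambda<1$ and $I/2\le a\le KI$, the last three terms sum to at most $C(|D\Psi|^2+|b|^2)$. Moreover,
$$\partial_t\Psi=-\frac V{24p\varepsilon t_2}-\frac2h,\qquad|D\Psi|^2\le\frac V{t_0},\qquad\operatorname{tr}(aD^2\Psi)+|b|^2\le\frac{CN}{t_2}=\frac{C\varepsilon}h.$$
For small $\varepsilon$ it follows that
$$\mathcal A_cU_\eta\le-\frac{U_\eta}h\Big[1+\lambda\Big(\frac{hf}{U_\eta}\Big)^{1/\lambda}\Big].$$
The inequality $y\le1+\lambda y^{1/\lambda}$ gives (11).

At time $t_0$ we have $p\Psi=V+6p$, and throughout the interval $p\Psi\ge(1-\frac1{8N})V$. Lemma C.1, applied on an interval of length $3h$, gives
$$\int U_0(x,t_0)^p\gamma_s\,dx=\frac{e^{6p}}Z\int z(x,t_0)^q\,dx\le\frac{Ch^{q-1}}Z\iint G^q\le Ch^{p-1}\iint f^p\,\widetilde\gamma_s.\tag{12}$$

*Step 2: advancing the clocks.* Let $\Omega_s$ be the event that $r:=s-\tau_{t_0}$ lies in $[0,h]^m$. This event and $r$ are determined at time $t_0$. On $\Omega_s$, put
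$$r(t)=\frac{(t_1-t)_+}{2h}\,r.$$
Then $r(t_0)=r$, $r(t)=0$ for $t\ge t_1$, and $\alpha_t+\dot r(t)\in[1/2,K]^m$.

Consider the nonnegative process $P_{r(t)}U_\eta(\cdot,t)(X_t)$. Itô's formula applies because $U_\eta$ and the derivatives involved are $O((1+V)e^{V/p})$, while the covariance in $P_{r(t)}$ is at most $2hI$ and $h<t_0$. The operators have constant coefficients and commute with $P_r$. The drift of the process is therefore
$$P_{r(t)}\big[\mathcal A_{\alpha_t+\dot r(t)}U_\eta\big](X_t)\le-f(X_t,t).$$
Here we used (11) and the fact that $f=0$ before $t_1$. Localization and Fatou's lemma give
$$\mathbb E\Big[\mathbf 1_{\Omega_s}\int_{t_1}^{t_2}f(X_t,t)\,dt\Big]\le\mathbb E\big[\mathbf 1_{\Omega_s}P_rU_\eta(\cdot,t_0)(X_{t_0})\big].$$

The right side integrates $U_\eta(\cdot,t_0)$ against a measure of mass $\mathbb P(\Omega_s)$. By Lemma C.2, that measure is dominated by $\gamma_s\,dx$. We may let $\eta\downarrow0$, since $e^{V/p}\in L^1(\gamma_s)$. Hölder's inequality and (12) then yield
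$$\mathbb E\Big[\mathbf 1_{\Omega_s}\int_{t_1}^{t_2}f\,dt\Big]\le C\big(h\,\mathbb P(\Omega_s)\big)^{1-1/p}\Big(\iint f^p\,\widetilde\gamma_s\Big)^{1/p}.$$
For every outcome, $\int_{\mathcal Q}\mathbf 1_{\Omega_s}ds=h^m$. Integrating in $s$ and using Hölder's inequality again, we get
$$\mathbb E\int_{t_1}^{t_2}f\,dt\le Ch^{1-1/p}\Big(h^{-m}\int_{\mathcal Q}\iint f^p\,\widetilde\gamma_s\,dx\,dt\,ds\Big)^{1/p}.\tag{13}$$

*Step 3: comparison with $\mu$.* Parametrize $\mathcal Q$ by $c\in[1,K]^m$ through
$$s_i=c_it_0+\frac{c_i-1}{K-1}\,h.$$
Then $h^{-m}ds\le CN^m\,dc$.

For $t\in[t_1,t_2]$ we have $|t-t_0|+|tc_i-s_i|\le Ch$. Put $\Sigma'=(1+1/N)\,t\,a(c)$ and $y'=t\,b(c)$. For small $\varepsilon$,
$$\Big(1+\frac1{2N}\Big)\Sigma_s\le\Sigma'\le\Big(1+\frac2N\Big)\Sigma_s,\qquad V(y')\le\frac{Ch^2N}{Tt_0}\le\frac CN.$$
Since $N\ge n$, this gives $\det\Sigma'\le e^2\det\Sigma_s$. It also gives
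$$\tfrac14(x-y')^{\mathsf T}\Sigma'^{-1}(x-y')\le\frac{(1+\frac1{4N})V(x)+(1+4N)V(y')}{1+\frac1{2N}}\le\Big(1-\frac1{8N}\Big)V(x)+C.$$
Hence $\widetilde\gamma_s$ is at most $C$ times the density of $\mathcal N(y',2\Sigma')$, which is the Gaussian in Definition 3.4. So (13) becomes
$$\mathbb E\int_{t_1}^{t_2}f\,dt\le Ch^{1-1/p}N^{m/p}\Big(T\int_{\mathbb R^n\times(t_1,t_2)}f^p\,d\mu\Big)^{1/p}.$$

This extends to nonnegative continuous $f$ of compact support by uniform approximation, and then to Borel $f\ge0$ by regularity of finite measures. The interval lengths sum to $T$. Summing over the intervals with Hölder's inequality proves (2) when $\beta=0$.

### C.3 Completion of the proof

Since $a(\alpha)\ge I$ and $|\beta|\le B$, Girsanov's theorem gives an equivalent measure $\mathbb Q$ under which $X$ is a controlled path with $\beta=0$. Each moment of $d\mathbb P/d\mathbb Q$ is bounded in terms of $B^2T$. For any $\varsigma>1$, Hölder's inequality gives
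$$\frac1T\,\mathbb E\int_0^Tf\,dt\le C(\varsigma,B^2T)\Big(\frac1T\,\mathbb E_{\mathbb Q}\int_0^Tf^\varsigma dt\Big)^{1/\varsigma}.\tag{14}$$

For (i), take $p_1=(p+q)/2$ and $\varsigma=p/p_1$. Apply Section C.2 to $f^\varsigma$ with exponent $p_1$. The resulting power of $N$ is $m/(p_1\varsigma)=m/p$.

For (ii), take $\varsigma=p/q$. Choose $0\le G_j\in C_c^\infty(\mathbb R^n\times(0,T))$ increasing to $f^\varsigma$, and let $z_j$ solve (5) with $G=G_j$. Itô's formula gives $\mathbb E_{\mathbb Q}\int_0^T G_j\,dt\le z_j(x_0,0)$. By (14), Lemma C.1 and monotone convergence,
$$w=CT^{1-q/p}\big(\lim_jz_j(\cdot,0)\big)^{q/p}$$
has the required properties. ∎

## D Proofs of Theorem 4.3 and Proposition 3.2

*Proof of Theorem 4.3.* For every control $\pi$, Itô's formula gives
$$\mathcal J(\pi)-v(x_0,0)\ge\mathbb E\Big[g(X_T)-v(X_T,T)+\int_0^T\mathcal Lv(X_t,t)\,dt\Big],$$
with equality for $\pi=\pi_v$. By Assumption 3.1, every state process is a controlled path. Theorem 4.2(i) with $f=|\mathcal Lv|$ therefore gives
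$$v(x_0,0)-\Delta(v)\le u^*(x_0,0)\le\mathcal J(\pi_v)\le v(x_0,0)+\Delta(v).$$
The last assertion follows in the same way from Theorem 4.2(ii). ∎

*Proof of Proposition 3.2.* Let $E$ be the span of the values of $\mathbf a$, with the operator norm. Let
$$\mathcal B=\{A\in E:\tfrac12I\le A\le(\Lambda+\tfrac12)I\}.$$
By the volume bound, $\mathcal B$ contains a $\frac12$-net $A_1,\dots,A_m$ with $m\le(4\Lambda+3)^k$.

The ball of radius $\frac12$ in $E$ around any value of $\mathbf a$ lies in $\mathcal B$. Comparing support functions shows that $\mathbf a=\sum_i\lambda_iA_i$ for convex weights $\lambda_i$, which can be chosen Borel. If $\mathbf a$ takes finitely many values, use those values as the $A_i$.

Now set
$$a_i=\frac{A_i-I/2}{2m\Lambda},\qquad a_0=\frac I2-\sum_{i\ge1}a_i,\qquad\alpha_i=1+2m\Lambda\lambda_i.$$
These matrices are positive semidefinite and sum to $I/2$, and $\mathbf a=a(\alpha)$. Rescale $x$ by $\sqrt2$. ∎

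## E Proof of Theorem 4.4

Throughout, we take $\ell=-f$ with $f\ge0$. The error of $v=0$ at $(0,0)$ is then $\sup_\alpha\mathbb E\int_0^1f(X_t,t)\,dt$.

*Proof of (i) and (ii).* We construct many disjoint regions in which a controller can keep the state.

Let $d=\lfloor n/m\rfloor$ and $R_i(x)=|a_ix|^2/(2d)$. Along a controlled path, $R_i$ has drift $\alpha_i$ and quadratic variation rate $4\alpha_iR_i/d$. For $c\in[5/4,7/4]^m$, put $e_i=R_i(x)-c_it$ and use the feedback
$$\alpha_i=c_i-\tfrac14\max\{-1,\min\{d\cdot e_i,1\}\}\in[1,2].$$
Then $\mathbb ER_i\le2$, and Itô's formula gives
$$0\le\mathbb E\,e_i(X_1,1)^2\le-\frac12\int_0^1\Big(\mathbb E|e_i|-\frac1d\Big)dt+\frac{16}d.$$
Hence $\int_0^1\mathbb E|e_i|\,dt\le33/d$. Put $\rho=132m/d$. By Markov's inequality, the expected time spent in
$$\mathcal T_c=\Big\{t\ge\tfrac12,\ \sum_i|e_i|\le\rho\Big\}$$
is at least $1/4$. Choose a smooth $f_c$ with values in $[0,1]$, equal to $1$ on $\mathcal T_c$ and supported in $\{t>\frac14,\ \sum_i|e_i|<2\rho\}$. With $\ell=-f_c$, the error is at least $1/4$.

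The supports of $f_c$ and $f_{c'}$ are disjoint if $\|c-c'\|_1\ge16\rho$. By comparing volumes, a maximal set with this separation has cardinality
$$\mathsf N\ge\frac{2^{-m}\,m!}{(32\rho)^m}\ge\Big(\frac{c_0n}m\Big)^m.$$
One of these supports has $\nu$-measure at most $1/\mathsf N$. This proves (i).

For (ii), run the test on $\ell=0$. Its queries meet at most $S$ of the supports, so some support is met with probability at most $S/\mathsf N$. Unless that support is met, the test behaves identically on $\ell=0$ and on the corresponding $\ell=-f_c$. The two acceptance probabilities differ by at least $1/3$, so $S\ge\mathsf N/3$.

*Proof of (iii).* We use functions of $t$ and of one coordinate $\xi_i$ from each block. For smooth $1$-periodic $\phi(\xi,t)$, write
$$\mathcal D\phi=(\partial_t\phi,\partial_{\xi_1}^2\phi,\dots,\partial_{\xi_m}^2\phi).$$
For $y=(y_0,\dots,y_m)$, define
$$F(y)=y_0+\sum_{i\ge1}\min(y_i,Ky_i),\qquad H(y)=\inf_\phi\int_{[0,1]^{m+1}}F(y+\mathcal D\phi)_+^p.$$
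The function $H$ is positively $p$-homogeneous, and $0\le H\le F_+^p$.

*Step 1: $H$ is convex in each coordinate.* Let $y=\vartheta y'+(1-\vartheta)y''$, where $y'$ and $y''$ differ in one coordinate. Choose a periodic $\phi_0$, depending only on the corresponding variable, such that $y+\mathcal D\phi_0$ stays on the segment $[y',y'']$. Arrange that it equals $y'$ and $y''$ on slabs of widths close to $\vartheta$ and $1-\vartheta$.

On each slab, add $k^{-2}\zeta\,\phi(k\xi,k^2t)$, where $\zeta$ is a cutoff and $\phi$ is nearly optimal for that endpoint. This changes $\mathcal D\phi_0$ by $\zeta\,(\mathcal D\phi)(k\xi,k^2t)+O(1/k)$. Let $k\to\infty$ and then shrink the transition regions. We obtain
$$H(y)\le\vartheta H(y')+(1-\vartheta)H(y'').$$
A finite separately convex function is continuous, so $H$ is continuous.

*Step 2: $H$ vanishes at $y^*=(\sqrt K,1,\dots,1)$.* Let $\delta=(\sqrt K+m)/K$. Replacing $y_0^*$ by $-m$, or any other coordinate by $-\delta$, makes $F\le0$ and hence $H=0$.

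Multiply the coordinates of $y^*$ by $1+\eta$ one at a time. By convexity, the slope of each increment is at least the secant slope from the corresponding replacement value. Sum the increments, divide by $\eta$, and let $\eta\downarrow0$. Homogeneity and continuity give
$$p\,H(y^*)\ge\Big(\frac{\sqrt K}{\sqrt K+m}+\frac m{1+\delta}\Big)H(y^*).$$
The bracket tends to $m+1>p$ as $K\to\infty$. Thus $H(y^*)=0$ for large $K$.

*Step 3: the example.* Choose $\phi$ so that $f=F(y^*+\mathcal D\phi)_+$ has norm less than $\varepsilon$ in $L^p([0,1]^{m+1})$. Replacing $\phi$ by $k^{-2}\phi(k\xi,k^2t)$ preserves this norm, and gives $|\phi|\le1/4$ for a large integer $k$. By Fubini's theorem, some translate of $\phi$ gives $\|f\|_{L^p(\nu)}<\varepsilon$.

The function $F$ is superadditive and $F(y^*)\ge1$, so $F(\mathcal D\phi)\le f-1$. Under the feedback that attains the minima in $F(\mathcal D\phi)$, Itô's formula yields
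$$\mathbb E\int_0^1f\,dt\ge1+\mathbb E\,\phi(X_1,1)-\phi(0,0)\ge\tfrac12.$$
This proves (iii). ∎
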